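# Lower Bounds on the Subgaussian PAC-Bayesian Penalty via Spiked Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive penalty that a PAC-Bayesian bound for subgaussian losses must pay when its temperature is optimized after the data are seen. Hellström and Durisi first stated such a bound with no penalty, and later corrected it to one with penalty $\frac12\log n$, where $n$ is the number of i.i.d. samples. We show that the first bound is false and that the correction has the right order.

Specifically, fix $\kappa\in(1/2,1)$ and consider algorithms whose relative entropy from the prior is at most $n^\kappa$. For confidence parameters polynomially bounded away from $0$ and $1$, the smallest valid penalty is $\Theta(\log n)$. The constant in our lower bound tends to $1/6$ as $\kappa\to1$; the optimal constant remains open.

The lower bound holds when the prior is the marginal law of the hypothesis and every hypothesis has a Gaussian loss. For $\kappa\le2/3$, a loss with three values suffices. The proof builds a learning problem in which changing the temperature rotates the spike of a random matrix while holding its strength at the detection threshold.

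## I. Introduction

PAC-Bayesian bounds are usually proved for a fixed value of a free parameter $\lambda$, which we call the temperature. The best value of $\lambda$ depends on the training data, and the standard ways of adapting to it add a logarithmic term to the bound. We ask whether this term is really needed.

Let $Z^n=(Z_1,\dots,Z_n)$ be i.i.d. according to $P_Z$, let $P_{W|Z^n}$ be a learning algorithm with output marginal $P_W$, and let $\ell$ be a real-valued loss. Write
$$
X(w,z)=\mathbb E_{P_Z}[\ell(w,Z)]-\ell(w,z),\qquad \mathrm{gen}(w,z^n)=\frac1n\sum_{i=1}^nX(w,z_i).
$$
The information density is $\imath=\log(\mathrm dP_{WZ^n}/\mathrm dP_WP_{Z^n})$. Two functions of the training data will appear throughout:
$$
\overline{\mathrm{gen}}=\mathbb E_{P_{W|Z^n}}[\mathrm{gen}(W,Z^n)],\qquad \mathsf D=D(P_{W|Z^n}\|P_W).
$$

For $\sigma$-subgaussian losses, Hellström and Durisi [1, Cor. 2] state that, with probability at least $1-\delta$,
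$$
|\overline{\mathrm{gen}}|\le\sqrt{\frac{2\sigma^2}{n}\Big(\mathsf D+\log\frac1\delta\Big)}.\tag{1}
$$
They also state a single-draw version, with $\mathrm{gen}$ and $\imath$ in place of $\overline{\mathrm{gen}}$ and $\mathsf D$. A one-sided form of (1) appears in [2, Prop. 3]. These proofs choose $\lambda$ after applying Markov's inequality, which is not permitted [3], [4]. The corrected bound [4], [5] is
$$
|\overline{\mathrm{gen}}|\le\sqrt{\frac{2\sigma^2}{n-1}\Big(\mathsf D+\log\frac1\delta+\frac12\log n\Big)}.\tag{2}
$$
Bounds with logarithmic penalties under more general tail assumptions were later obtained in [6]–[8].

An error in the proof does not show that (1) is false, and the limitations that we know of in the literature do not decide the matter. Maurer [9] shows that the exponential moment used in his proof for bounded losses is at least $\sqrt n$. Foong *et al.* [10] and Hellström and Guedj [8] show that a generic proof technique cannot improve on the penalty-free bound, and they leave the validity of that bound open. Blanchard and Fleuret [11] prove a tightness result for a single-draw inequality, which does not involve an average over the posterior.

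*Contributions.* We show that the term $\frac12\log n$ in (2) cannot be replaced by $c\log n$ for any $c<1/6$, even if every hypothesis has a Gaussian loss. In particular, (1) is false. The examples have $\mathsf D\le n^\kappa$ with $\kappa<1$, so they lie in the regime where the bound tends to zero. More generally, a penalty of order $\log n$ is needed for every $\kappa\in(1/2,1)$ and every fixed loss distribution with at least $1/(1-\kappa)$ support points and a finite moment-generating function near zero. In this general statement, the quadratic rate function is replaced by the Cramér transform of the loss.

The argument starts from the Gibbs posterior. Suppose that $X(w,Z)$ has cumulant-generating function $\psi$ for all $w$. For a prior $\pi$, define
$$
M(\lambda)=\mathbb E_\pi\big[e^{n\lambda\,\mathrm{gen}(W,Z^n)-n\psi(\lambda)}\big],\qquad
\frac{\mathrm d\rho_\lambda}{\mathrm d\pi}(w)=\frac{e^{n\lambda\,\mathrm{gen}(w,Z^n)-n\psi(\lambda)}}{M(\lambda)}.\tag{3}
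$$
Each $M(\lambda)$ has mean one, and the algorithm that selects the best $\rho_\lambda$ forces a penalty of $\log\max_\lambda M(\lambda)$. To make this maximum large, we view each $M(\lambda)$ as a likelihood ratio. We need the number of mutually distinguishable temperatures to be much larger than the spread of $\log M(\lambda)$ under the corresponding alternative.

With a single hypothesis and $\lambda$ of order one, both quantities are of order $\sqrt n$, and nothing is gained. A $d\times d$ random matrix with a spike at the Baik–Ben Arous–Péché threshold [12] behaves differently. Its log-likelihood ratio is small, yet about $d^{1/6}$ phases of the spike can be told apart. We realize such a rotating spike inside an i.i.d. learning problem.

The random matrix phenomena that we use are known; see [13] for outliers near the threshold and [14] for the spherical integral. The angular scale $d^{-1/6}$ appears in the study of the numerical radius by Bao and Cipolloni [15]. Our amplification by independent copies is in the spirit of Stein's maximal principle [16]. The only random matrix result that we import is eigenvalue rigidity [17].

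## II. Lower Bounds on the Penalty

Throughout, $\mu$ is a fixed probability distribution on $\mathbb R$ with mean $0$ and variance $1$, whose cumulant-generating function $\psi$ is finite near $0$. A learning problem has *loss law* $\mu$ if $X(w,Z)\sim\mu$ for every hypothesis $w$. For $\kappa\in(1/2,1)$, set
$$
c(\kappa)=\max_{\substack{k\in\mathbb N\\ 2\le k<1/(1-\kappa)}}\ \frac{2k-3}{6(2k-1)}\,\big(1-k(1-\kappa)\big).\tag{4}
$$
Then $c(\kappa)\ge(2\kappa-1)/18>0$, and $c(\kappa)\to1/6$ as $\kappa\to1$.

**Theorem 1.** *Fix $\kappa\in(1/2,1)$, $0<c<c(\kappa)$, and $A\ge1$. Assume that the support of $\mu$ has at least $1/(1-\kappa)$ points. For all sufficiently large $n$ and all $\delta\in[n^{-A},1-n^{-A}]$, there are a learning problem with loss law $\mu$ and an algorithm with the following properties.*

1. *The distributions $P_{WZ^n}$ and $P_WP_{Z^n}$ are mutually absolutely continuous, and $\mathsf D\le n^\kappa$ for every training set.*
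2. *With probability greater than $\delta$ under $P_{Z^n}$, there is a $\lambda\in(0,n^{-(1-\kappa)/2}]$ such that, for all $w$,*
$$
n\big(\lambda\,\mathrm{gen}(w,Z^n)-\psi(\lambda)\big)>\imath(w,Z^n)+\log\frac1\delta+c\log n,\tag{5}
$$
*and such that*
$$
n\big(\lambda\,\overline{\mathrm{gen}}-\psi(\lambda)\big)>\mathsf D+\log\frac1\delta+c\log n.\tag{6}
$$

The proof is given in Section III. We first derive the consequences.

### A. Counterexamples with Gaussian and Finite-Valued Losses

Let $\mu_s$ be the $s$-point Gauss–Hermite distribution, which has the same moments as $\mathcal N(0,1)$ up to order $2s-1$. It satisfies
$$
\psi(\lambda)\le\lambda^2/2\quad\text{for all }\lambda,\qquad \psi(\lambda)=\lambda^2/2+O(\lambda^{2s})\quad\text{as }\lambda\to0.\tag{7}
$$
The expansion follows from the matching moments. For the inequality, take the polynomial of degree at most $2s-1$ that agrees with $x\mapsto e^{\lambda x}$ to first order at the $s$ atoms. It lies below $e^{\lambda x}$, because the $2s$th derivative of this function is nonnegative. It also has the same mean under $\mu_s$ as under $\mathcal N(0,1)$.

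**Corollary 1.** *Let $\kappa,c,A$ be as in Theorem 1. Let $\mu$ be either $\mathcal N(0,1)$ or $\mu_s$ with $s=\lceil1/(1-\kappa)\rceil$, so that the loss is $1$-subgaussian. For all sufficiently large $n$ and all $\delta\in[n^{-A},1-n^{-A}]$, there are a problem with loss law $\mu$ and an algorithm with $\mathsf D\le n^\kappa$ such that, with probability greater than $\delta$,*
$$
\overline{\mathrm{gen}}>\sqrt{\frac2n\Big(\mathsf D+\log\frac1\delta+c\log n\Big)}.
$$
*On the same event, $\frac n2\mathrm{gen}(w,Z^n)^2>\imath(w,Z^n)+\log\frac1\delta+c\log n$ for all $w$.*

*Proof.* Apply Theorem 1 with a constant $c'\in(c,c(\kappa))$. For $\lambda\le n^{-(1-\kappa)/2}$, (7) gives $n(\lambda^2/2-\psi(\lambda))=O(1)$; in the Gaussian case this difference is zero. Now use $x^2/2\ge\lambda x-\lambda^2/2$ in (5) and (6), and absorb the $O(1)$ term into $(c'-c)\log n$. Finally, (6) implies that $\overline{\mathrm{gen}}>0$. ∎

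For example, take $\kappa=2/3$, for which $c(\kappa)=1/54$. After an affine change, the loss of each hypothesis takes the values $0,\frac12,1$ with probabilities $\frac16,\frac23,\frac16$, and it is subgaussian with $\sigma^2=1/12$. Thus both (1) and its single-draw version fail under the assumptions of [1], which include nonnegativity of the loss. Choosing $\delta=1-1/n$ in Corollary 1 shows that, at any fixed confidence level, they can fail with probability at least $1-1/n$.

### B. The Order of the Optimal Penalty

Let $R_n(\kappa,\delta)$ be the infimum of all $R\geq 0$ with the following property. For every learning problem with a $\sigma$-subgaussian loss and every algorithm with $\mathsf D\le n^\kappa$, with probability at least $1-\delta$,
$$
|\overline{\mathrm{gen}}|\le\sqrt{\frac{2\sigma^2}{n}\Big(\mathsf D+\log\frac1\delta+R\Big)}.
$$

**Corollary 2.** *Fix $\kappa\in(1/2,1)$ and $A\ge1$. Uniformly over $\delta\in[n^{-A},1-n^{-A}]$,*
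$$
(c(\kappa)-o(1))\log n\le R_n(\kappa,\delta)\le\frac\kappa2\log n+O(1).
$$

*Proof.* The lower bound is Corollary 1. The upper bound is the argument of [4] with a different parameter. For $0\le\tau<1$ and every $w$, we have [18, Thm. 2.6]
$$
\mathbb E\exp\Big(\frac{\tau n}{2\sigma^2}\,\mathrm{gen}(w,Z^n)^2\Big)\le(1-\tau)^{-1/2}.
$$
Take $\tau=1-n^{-\kappa}$. By the Markov, Donsker–Varadhan, and Jensen inequalities, with probability at least $1-\delta$,
$$
\frac{\tau n}{2\sigma^2}\,\overline{\mathrm{gen}}^{\,2}\le\mathsf D+\log\frac1\delta+\frac\kappa2\log n.
$$
The right-hand side is $O(n^\kappa)$, so dividing by $\tau$ increases it by $O(1)$. ∎

The next corollary concerns bounds that have $n-1$ in place of $n$. Let $\psi^*(x)=\sup_{\lambda\ge0}(\lambda x-\psi(\lambda))$. For problems with loss law $\mu$, the PAC-Bayes–Chernoff bound of [7] reads $(n-1)\psi^*(\overline{\mathrm{gen}})\le\mathsf D+\log(n/\delta)$.

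**Corollary 3.** *Fix $0<c<1/6$ and $\delta\in(0,1)$, and assume that $\mu$ has infinite support. For all sufficiently large $n$, there are a problem with loss law $\mu$ and an algorithm with $\mathsf D=o(n)$ such that, with probability greater than $\delta$,*
$$
(n-1)\,\psi^*(\overline{\mathrm{gen}})>\mathsf D+\log\frac1\delta+c\log n.
$$
*In particular, for Gaussian losses, $\frac12\log n$ in (2) cannot be replaced by $c\log n$.*

*Proof.* Choose $\kappa<1$ and $c'$ with $c<c'<c(\kappa)$, and apply (6) with $c'$. Its right-hand side is $O(n^\kappa)$, so multiplying by $(n-1)/n$ decreases it by $o(1)$. ∎

### C. Remarks on the Scope of the Lower Bounds

Our results are asymptotic, and the learning problem depends on $n$ and $\delta$. They concern bounds whose coefficient in front of $\mathsf D$ is one, or within $O(n^{-\kappa})$ of one. They do not exclude a smaller penalty in exchange for a larger coefficient, as obtained from a geometric grid of temperatures. Nor do they contradict the data-independent moment bounds of [1], for which the temperature can be fixed in advance [5].

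In the bounded examples, $\sigma$ is the standard deviation of the loss, which is smaller than the value supplied by Hoeffding's lemma. We therefore make no claim about the bound for $[0,1]$-valued losses with $\sigma=1/2$, or about the PAC-Bayes-kl bound. We also make no claim for two-valued losses or for $\kappa\le1/2$, and we do not determine the constant in Corollary 2.

## III. Construction via Spiked Random Matrices

A GOE matrix is a real symmetric $d\times d$ matrix with density proportional to $\exp(-\frac d4\operatorname{tr}H^2)$. We write $x_{\max}(\cdot)$ for the largest eigenvalue and $\varrho_{\rm sc}$ for the semicircle density on $[-2,2]$. An event has *overwhelming probability* if its complement has probability $O(d^{-C})$ for every $C$.

We need the following consequence of [17, Thms. 2.1(iii) and 2.2]. The normalization in [17] differs from ours by the factor $\sqrt{1+1/d}$, which does not affect the statement.

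**Lemma 1** ([17]). *Fix $\eta>0$. With overwhelming probability, the eigenvalues $x_1,\dots,x_d$ of a GOE matrix lie in $J=[-2-d^{-2/3+\eta},\,2+d^{-2/3+\eta}]$ and satisfy*
$$
\sup_x\Big|\#\{j:x_j\le x\}-d\int_{-\infty}^x\varrho_{\rm sc}\Big|\le d^\eta.
$$

### A. A Spike Close to the Threshold

Let $H$ be a GOE matrix and let $u$ be an independent uniform unit vector. The likelihood ratio of $H+\beta uu^{\mathsf T}$ with respect to $H$ is
$$
\Lambda_\beta(Y)=\mathbb E_{u'}\exp\Big(\frac{d\beta}2\,u'^{\mathsf T}Yu'-\frac{d\beta^2}4\Big),
$$
where $u'$ is uniform on the unit sphere. For $b>1$, put $\zeta_b=b+1/b$.

**Lemma 2.** *Fix $\eta\in(0,1/12)$, let $\epsilon=d^{-1/3+\eta}$, and let $Y=H+\beta uu^{\mathsf T}$. With overwhelming probability, the following hold for all real $\beta$.*

1. *If $\beta\le1$, then $x_{\max}(Y)<\zeta_{1+\epsilon}$.*
2. *If $1+2\epsilon\le\beta\le1+3\epsilon$, then $x_{\max}(Y)>\zeta_{1+\epsilon}$ and $\log\Lambda_\beta(Y)\le d^{4\eta}$.*

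*Proof.* We work on the event in Lemma 1. By integration by parts, for every smooth monotone function $F$ on $J$,
$$
\Big|\sum_jF(x_j)-d\int F\varrho_{\rm sc}\Big|\le d^\eta\,\big(\max_JF-\min_JF\big).\tag{8}
$$
Let $b\in\{1+\epsilon,1+4\epsilon\}$. Since $\zeta_b-2=(b-1)^2/b$, we have $\zeta_b-x\ge\epsilon^2/4$ on $J$ for large $d$. We use the semicircle integrals
$$
\int\frac{\varrho_{\rm sc}(x)\,\mathrm dx}{\zeta_b-x}=\frac1b,\qquad
\int\frac{\varrho_{\rm sc}(x)\,\mathrm dx}{(\zeta_b-x)^2}=\frac1{b^2-1},\qquad
\int\log(\zeta_b-x)\varrho_{\rm sc}(x)\,\mathrm dx=\log b+\frac1{2b^2}.
$$
Put $v_j=1/(d(\zeta_b-x_j))$. From (8) and $d\epsilon^3=d^{3\eta}$, we obtain
$$
\sum_jv_j=\frac1b+O(\epsilon d^{-2\eta}),\qquad\sum_jv_j^2=O(\epsilon^2d^{-3\eta}),\qquad\max_jv_j=O(\epsilon d^{-3\eta}).
$$
Given $H$, the variable $U_b=u^{\mathsf T}(\zeta_bI-H)^{-1}u$ is distributed as
$$
\frac{\sum_jv_jg_j^2}{d^{-1}\sum_jg_j^2},
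$$
with i.i.d. standard Gaussian $g_j$. By Bernstein's inequality, the numerator and the denominator are within $\epsilon d^{-\eta}$ of their means, except with probability $\exp(-\Omega(d^\eta))$. Hence, with overwhelming probability, $U_b=1/b+o(\epsilon)$ for both values of $b$.

Since $\zeta_bI-H$ is positive definite,
$$
\det(\zeta_bI-Y)=(1-\beta U_b)\det(\zeta_bI-H).
$$
Moreover, $\zeta_bI-Y$ is positive definite if $\beta U_b<1$, and it has a negative eigenvalue if $\beta U_b>1$. Taking $b=1+\epsilon$ proves both claims about $x_{\max}(Y)$.

Now let $b=1+4\epsilon$ and $1+2\epsilon\le\beta\le1+3\epsilon$. Then $1-\beta U_b\ge\epsilon/2$. Thus $S=\beta(\zeta_bI-Y)$ is positive definite and, by (8),
$$
\log\det S\ge d\Big(\log\beta+\log b+\frac1{2b^2}\Big)-O(d^\eta\log d).
$$
Writing a Gaussian integral in polar coordinates gives $\mathbb E_{u'}(u'^{\mathsf T}Su')^{-d/2}=(\det S)^{-1/2}$. Together with $e^{-x}\le e^{-1}/x$ for $x>0$, this yields
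$$
\log\Lambda_\beta(Y)\le\frac d2\Big(\beta\zeta_b-\frac{\beta^2}2-1\Big)-\frac12\log\det S.
$$
With $x=\beta b-1\in[0,8\epsilon]$, we conclude that
$$
\begin{aligned}
\log\Lambda_\beta(Y)&\le\frac d2\Big(x-\log(1+x)-\frac{x^2}{2b^2}\Big)+O(d^\eta\log d)\\
&\le\frac{dx^2}4\big(1-b^{-2}\big)+O(d^\eta\log d)=O(d^{3\eta}).
\end{aligned}
$$
This is at most $d^{4\eta}$ for large $d$. ∎

### B. Steering a Gaussian Mean with the Temperature

We next couple the loss with a planar Gaussian vector. Exponentially tilting the loss will move the mean of this vector along a prescribed polynomial curve. Let $\gamma=\mathcal N(0,I_2)$.

**Lemma 3.** *Fix integers $k,s\ge2$, and assume that the support of $\mu$ has at least $s$ points. For each $n$, let $a:\mathbb R\to\mathbb R^2$ be a polynomial of degree at most $k$ with $a(0)=0$ and with coefficients that are $O(\log^{-2}n)$. For large $n$, there is a coupling $(X,G)$ of $\mu$ and $\gamma$ such that the probability densities*
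$$
\tilde f_\lambda(g)=\mathbb E\big[e^{\lambda X-\psi(\lambda)}\,\big|\,G=g\big],\qquad f_\lambda(g)=e^{\langle a(\lambda),g\rangle-|a(\lambda)|^2/2}
$$
*satisfy*
$$
\int\Big(\sqrt{\tilde f_\lambda}-\sqrt{f_\lambda}\Big)^2\mathrm d\gamma=O(\lambda^{2s}+n^{-2}),
$$
*uniformly over $\lambda\ge0$ in a fixed neighborhood of $0$.*

*Proof.* Let $\Omega=\{|g|\le\log n\}$. The function $\lambda\mapsto f_\lambda(g)$ extends to an entire function $1+\sum_{m\ge1}\lambda^m\chi_m(g)$. On the complex unit disk, it is $1+O(1/\log n)$ for $g\in\Omega$, and it is $O(e^{|g|})$ for all $g$. By Cauchy's estimates, $\chi_m=O(1/\log n)$ on $\Omega$ and $\chi_m=O(e^{|g|})$ everywhere, uniformly in $m$.

Since $\int f_\lambda\,\mathrm d\gamma=1$ for all $\lambda$, each $\chi_m$ has mean zero. Also, $\int_{\Omega^c}e^{|g|}\,\mathrm d\gamma=O(n^{-2})$. Therefore
$$
\tilde\chi_m=\chi_m1_\Omega-\int_\Omega\chi_m\,\mathrm d\gamma
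$$
has mean zero, is $O(1/\log n)$ everywhere, and equals $\chi_m+O(n^{-2})$ on $\Omega$.

The linear map $h\mapsto(\int h(x)x^j\,\mathrm d\mu)_{j=0}^{s-1}$ from bounded measurable functions to $\mathbb R^s$ is onto. Otherwise, a nonzero polynomial of degree less than $s$ would vanish on the support of $\mu$. We can thus choose bounded functions $h_1,\dots,h_{s-1}$, not depending on $n$, for which $\int h_m(x)e^{\lambda x}\,\mathrm d\mu$ and $\lambda^me^{\psi(\lambda)}$ have the same Taylor coefficients up to order $s-1$. Then
$$
\int h_m(x)e^{\lambda x-\psi(\lambda)}\,\mathrm d\mu=\lambda^m+O(\lambda^s),
$$
and in particular $\int h_m\,\mathrm d\mu=0$.

Give $(X,G)$ the density $1+\sum_{m=1}^{s-1}h_m(x)\tilde\chi_m(g)$ with respect to $\mu\otimes\gamma$. This density is positive for large $n$ and has the required marginals. Furthermore,
$$
\tilde f_\lambda=1+\sum_{m=1}^{s-1}\big(\lambda^m+O(\lambda^s)\big)\tilde\chi_m.
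$$
On $\Omega$, we have $|\tilde f_\lambda-f_\lambda|=O(\lambda^s+n^{-2})$ and $f_\lambda\ge1/2$. The integral of $\tilde f_\lambda+f_\lambda$ over $\Omega^c$ is $O(n^{-2})$. The claim follows. ∎

### C. A Rotating Spike

From now on, we work under the assumptions of Theorem 1. Let $k$ attain the maximum in (4), fix $c'\in(c,c(\kappa))$, and set
$$
s=\Big\lceil\frac1{1-\kappa}\Big\rceil,\qquad\lambda_0=\frac{n^{-(1-\kappa)/2}}{\log n},\qquad d=\Big\lfloor\frac{n\lambda_0^{2k}}{\log^4n}\Big\rfloor=n^{1-k(1-\kappa)-o(1)}.
$$
Choose $\eta\in(0,1/12)$ so small that
$$
\big(1-k(1-\kappa)\big)\Big[\Big(\frac13-\eta\Big)\frac{2k-3}{4k-2}-4\eta\Big]>c',\tag{9}
$$
and let $\epsilon=d^{-1/3+\eta}$. We identify $\mathbb R^2$ with $\mathbb C$.

The curve must start at the origin and then follow a circle closely. To construct it, consider the real polynomial
$$
r(\theta)=1+2k\theta^{2k-1}+(2k-1)\theta^{2k}.
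$$
We have $r(-1)=0$ and $r'(\theta)=2k(2k-1)\theta^{2k-2}(1+\theta)$. Hence its only real zero is a double zero at $-1$. Let $\varrho_1,\dots,\varrho_{k-1}$ be its zeros in the upper half-plane, and define
$$
p(\theta)=\sqrt{2k-1}\,(1+\theta)\prod_{i=1}^{k-1}(\theta-\varrho_i).
$$
Then $|p(\theta)|^2=r(\theta)$ for real $\theta$. On $[0,1]$, the argument of $p$ has derivative $\sum_i\operatorname{Im}\varrho_i/|\theta-\varrho_i|^2$, which is bounded below by a constant $\omega>0$.

Put $\theta_j=3j\sqrt\epsilon/\omega$, and let $L$ be the largest integer such that $\theta_L\le(\epsilon/(8k))^{1/(2k-1)}$. Thus
$$
L=\Theta\big(\epsilon^{-(2k-3)/(4k-2)}\big),\qquad L\le n\ \text{ for large }n.\tag{10}
$$
For $1\le j\le L$, define
$$
\lambda_j=\lambda_0(1+\theta_j)\in[\lambda_0,2\lambda_0],\qquad\alpha_j=(1+2\epsilon)\,p(\theta_j),\qquad\phi_j=\arg\alpha_j.
$$
We have $1\le|p(\theta_j)|\le r(\theta_j)\le1+\epsilon/2$. Distinct angles $\phi_j$ differ by at least $3\sqrt\epsilon$ and by at most $o(1)$, so the cosine of their difference is at most $1-3\epsilon$. For large $n$, it follows that
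$$
1+2\epsilon\le|\alpha_j|\le1+3\epsilon,\qquad|\alpha_j|\cos(\phi_j-\phi_l)\le1\quad(l\ne j).\tag{11}
$$

We apply Lemma 3 to the curve
$$
a(\lambda)=\sqrt{\frac d{2n}}\,(1+2\epsilon)\,p\Big(\frac\lambda{\lambda_0}-1\Big).
$$
This is allowed because $a(0)=0$ and the coefficients of $a$ are $O(\sqrt{d/n}\,\lambda_0^{-k})=O(\log^{-2}n)$.

Let $B_1,\dots,B_n$ be i.i.d. complex matrices whose real and imaginary parts are independent GOE matrices. For every real unit vector $u$, the variable $G(u,B_i)=\sqrt{d/2}\,u^{\mathsf T}B_iu$ has law $\gamma$. Define
$$
m_j=\mathbb E_u\prod_{i=1}^n\tilde f_{\lambda_j}\big(G(u,B_i)\big),\tag{12}
$$
where $u$ is uniform on the sphere. Each $m_j$ has mean one. The next lemma shows that their maximum nevertheless violates Markov's inequality by a polynomial factor.

**Lemma 4.** *For all sufficiently large $n$, there is a level $t\ge n^{A+1}$ such that*
$$
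\mathbb P\Big[\max_{j\le L}m_j\ge t\Big]\ge\frac{n^{c'}}t.
$$

*Proof.* Let $m_j^\circ$ be defined as in (12), with $f$ in place of $\tilde f$. The squared Hellinger distance is subadditive over products, and the $L^1$ distance is at most twice the Hellinger distance. Applying Lemma 3 for each $u$ and averaging, we get, uniformly in $j$,
$$
\mathbb E|m_j-m_j^\circ|=O\Big(\sqrt{n\lambda_0^{2s}+n^{-1}}\Big)=o(1).\tag{13}
$$

Put $Y=n^{-1/2}\sum_iB_i$ and $Y_\phi=\operatorname{Re}(e^{-\mathrm i\phi}Y)$. Since $a(\lambda_j)=\sqrt{d/(2n)}\,\alpha_j$,
$$
m_j^\circ=\mathbb E_u\exp\Big(\frac d2\operatorname{Re}\big(\bar\alpha_j\,u^{\mathsf T}Yu\big)-\frac d4|\alpha_j|^2\Big)=\Lambda_{|\alpha_j|}(Y_{\phi_j}).
$$
This is the density, with respect to the law of $Y$, of the law $Q_j$ of $Y+\alpha_juu^{\mathsf T}$. Under $Q_j$, the matrix $Y_{\phi_l}$ is a GOE matrix plus a uniform spike of strength $|\alpha_j|\cos(\phi_j-\phi_l)$.

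Let $\mathcal A_j$ be the event that $j$ is the only index $l\le L$ with $x_{\max}(Y_{\phi_l})>\zeta_{1+\epsilon}$. These events are disjoint. Write $T=d^{4\eta}$. Lemma 2, (11), and a union bound give, uniformly in $j$,
$$
Q_j[\mathcal A_j]=1-o(1),\qquad Q_j[m_j^\circ>e^T]=o(1),\qquad\mathbb P[\mathcal A_j]=o(n^{-A-1}).
$$
The last estimate uses Lemma 2 with $\beta=0$ and the fact that $d$ grows as a power of $n$. Combining these estimates with (13), we find that
$$
\begin{aligned}
\mathbb E\big[m_j1_{\mathcal A_j}\big]&=1-o(1),\\
\mathbb E\big[m_j1_{\mathcal A_j}1\{m_j<n^{A+1}\}\big]&\le n^{A+1}\,\mathbb P[\mathcal A_j]=o(1),\\
\mathbb E\big[m_j1\{m_j>2e^T\}\big]&\le Q_j[m_j^\circ>e^T]+3\,\mathbb E|m_j-m_j^\circ|=o(1).
\end{aligned}
$$
In the last line, we used that $m_j>2e^T$ implies either $m_j^\circ>e^T$ or $m_j\le2|m_j-m_j^\circ|$.

By disjointness, $V=\sum_jm_j1_{\mathcal A_j}$ satisfies $V\le\max_jm_j$ and
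$$
\mathbb E\big[V\,1\{n^{A+1}\le V\le2e^T\}\big]\ge L/2.
$$
The interval $[n^{A+1},2e^T]$ is covered by at most $T$ intervals $[t,et]$ with $t\ge n^{A+1}$. For one of them, $et\,\mathbb P[V\ge t]\ge L/(2T)$. By (9) and (10), $L/(2eT)\ge n^{c'}$ for large $n$. ∎

### D. Proof of Theorem 1

Take $t$ from Lemma 4 and put $q=n^{c'}/t$, so that $q\le n^{-A}\le\delta$. Set
$$
K=\Big\lceil\frac2q\log\frac1{1-\delta}\Big\rceil,\qquad N=\lceil n^{A+3}\rceil.
$$
We have $q^{-1}\log\frac1{1-\delta}\ge1$. Also, $\log\frac1{1-\delta}\le2A\delta\log n$, as one sees by treating $\delta\le1/2$ and $\delta>1/2$ separately. Hence, for large $n$,
$$
\frac tK\ge\frac{n^{c'}}{6A\delta\log n}>\frac{n^c}\delta.\tag{14}
$$

*The learning problem.* Let $\mathbb T=\mathbb R/\mathbb Z$. An instance is
$$
z=\big((B^{(\nu)})_{\nu\in\mathbb Z_K},\,\tau,\,y\big).
$$
Under $P_Z$, all components are independent, each $B^{(\nu)}$ is distributed as $B_1$, the label $\tau$ is uniform on $\{1,\dots,N\}$, and $y$ is uniform on $\mathbb T$. A hypothesis is
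$$
w=(\nu,u,\xi)\in\mathbb Z_K\times S^{d-1}\times\mathbb T^N,
$$
and $\pi$ is the uniform distribution on this space.

Using conditional quantiles, choose a measurable function $F:\mathbb R^2\times\mathbb T\to\operatorname{supp}\mu$ such that, for uniform $y$, the variable $F(g,y)$ has the conditional law of $X$ given $G=g$ in Lemma 3. Define
$$
X(w,z)=F\big(G(u,B^{(\nu)}),\,y+\xi_\tau\big),\qquad\ell(w,z)=-X(w,z).
$$
For every $w$, the two arguments of $F$ are independent, with laws $\gamma$ and uniform. Thus the problem has loss law $\mu$. If $\mu$ has bounded support, a constant can be added to make $\ell$ nonnegative.

Suppose that the labels $\tau_1,\dots,\tau_n$ of the training samples are distinct. For such a training set, the variables $y_i+\xi_{\tau_i}$ are i.i.d. uniform under $\pi$. Averaging first over $\xi$ in (3) gives
$$
M(\lambda_j)=\frac1K\sum_{\nu\in\mathbb Z_K}m_j^{(\nu)},\tag{15}
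$$
where $m_j^{(\nu)}$ is (12) evaluated at $B_1^{(\nu)},\dots,B_n^{(\nu)}$.

*The algorithm.* Call an index $j\le L$ *good* if $n^c/\delta<M(\lambda_j)<\infty$ and $D(\rho_{\lambda_j}\|\pi)\le n^\kappa$. The algorithm draws $W$ from $\rho_{\lambda_j}$ for the smallest good $j$. If no index is good, it draws $W$ from $\pi$.

We claim that $P_W=\pi$. The compact group $\mathbb Z_K\times O(d)\times\mathbb T^N$ acts on hypotheses and instances as follows:

- A cyclic shift acts on $\nu$ and on the indices of the matrices.
- An orthogonal matrix $O$ sends $u$ to $Ou$ and every $B^{(\nu)}$ to $OB^{(\nu)}O^{\mathsf T}$.
- A vector $\xi'\in\mathbb T^N$ sends $\xi$ to $\xi+\xi'$ and $y$ to $y-\xi'_\tau$.

This action preserves $P_Z$, $\pi$, and $X(w,z)$. It therefore preserves the set of good indices, and the algorithm is equivariant. It follows that $P_W$ is invariant. Since the action on hypotheses is transitive, $P_W=\pi$. Every posterior used by the algorithm has a positive density with respect to $\pi$ and relative entropy at most $n^\kappa$, so the first part of the theorem follows.

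*Existence of a good index.* The $K$ families $(m_j^{(\nu)})_{j\le L}$ are independent. By Lemma 4,
$$
\mathbb P\Big[\max_{\nu,j}m_j^{(\nu)}\ge t\Big]\ge1-e^{-qK}\ge1-(1-\delta)^2\ge\delta+\tfrac12n^{-A}.
$$
The labels fail to be distinct with probability at most $n^{-A-1}$. By Markov's inequality and $L\le n$, the probability that $M(2\lambda_j)>n^{A+2}$ for some $j$ is also at most $n^{-A-1}$. In addition, all $M(\lambda_j)$ are almost surely finite.

Consequently, by (14) and (15), with probability greater than $\delta$ there is an index $j$ with
$$
\frac{n^c}\delta<M(\lambda_j)<\infty,\qquad M(2\lambda_j)\le n^{A+2}.
$$
For this index, Jensen's inequality, $M(\lambda_j)\ge1$, and $\psi\ge0$ give
$$
\begin{aligned}
D(\rho_{\lambda_j}\|\pi)&\le\log\mathbb E_\pi\Big[\Big(\frac{\mathrm d\rho_{\lambda_j}}{\mathrm d\pi}\Big)^2\Big]\\
&\le\log M(2\lambda_j)+n\psi(2\lambda_j)=O(\log n+n\lambda_0^2)=o(n^\kappa).
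\end{aligned}
$$
Thus $j$ is good for large $n$.

*Conclusion.* Whenever a good index exists, let $\lambda$ be the temperature selected by the algorithm. Then $0<\lambda\le2\lambda_0\le n^{-(1-\kappa)/2}$. Since $P_W=\pi$, (3) gives, for all $w$,
$$
n\big(\lambda\,\mathrm{gen}(w,Z^n)-\psi(\lambda)\big)=\imath(w,Z^n)+\log M(\lambda).
$$
Because $M(\lambda)>n^c/\delta$, this proves (5). Averaging the identity over $P_{W|Z^n}$, which is legitimate since $\mathsf D<\infty$, proves (6). ∎
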